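# Stable Symmetry Breaking with a Shared Seed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetry breaking and canonicalization require a choice among equivalent outputs, and in general no such choice is continuous. We show that one random seed, drawn once and reused for all inputs, removes this obstacle. Every compact group acting orthogonally on Euclidean space has an exact random canonicalization that is Lipschitz in expectation. For a finite group $G$, the constant is $O(\sqrt{\log|G|})$ in every representation, and this order is attained for every $G$. We also realize Lipschitz equivariant conditional distributions by stable random functions, each of which satisfies relaxed equivariance. The main tool is a sampler for all distributions on $\mathbb R^n$ with finite variance. When a distribution of entropy $H$ moves by $\varepsilon$ in quadratic Wasserstein distance, its sample moves by $O(\varepsilon\sqrt{1+H})$ on average, whatever the dimension.

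## 1. Introduction

Many learning problems have symmetric laws and asymmetric outcomes. Equivariant functions cannot describe them, because their outputs inherit every symmetry of the input (Smidt et al., 2021). Kaba and Ravanbakhsh (2023) proposed to use *relaxed equivariance* instead, a notion first introduced for canonicalization (Kaba et al., 2023). They objected to injecting noise into the input, which respects the relaxed condition only on average and may require large perturbations. They suggested a probabilistic approach as future work.

Much is now known about what such models can represent. Symmetry breaking sets (Xie and Smidt, 2024) and randomized canonicalization (Lawrence et al., 2025) produce asymmetric outputs, and the latter represents every equivariant conditional distribution. Its representing functions are only guaranteed to be measurable. There is an obstruction behind this: continuous canonicalization is impossible for permutations and rotations of point clouds (Zhang et al., 2020; Dym et al., 2024), and the discontinuities can worsen generalization bounds (Sverdlov et al., 2026). Weighted frames restore continuity by averaging several choices (Dym et al., 2024), so they no longer commit to one. Other methods are locally Lipschitz away from a null set (Sanchez et al., 2026), which does not control pairs of inputs on opposite sides of that set.

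We ask whether a model can commit to a single choice and still be stable at *every* pair of inputs. We prove that it can, in expectation over a shared seed, and we determine the worst-case cost for each finite group up to a universal constant. The upper bound comes from a dimension-free theorem on the simultaneous coupling of probability measures.

Notation and standard facts are collected in Appendix A. The sampler is constructed in Appendix B, and the proofs are completed in Appendix C.

## 2. Symmetry Breaking Forces Jumps

Let a compact group $G$ act orthogonally on $X=\mathbb R^n$ and $Y=\mathbb R^{n'}$. A function $\phi:X\to Y$ satisfies *relaxed equivariance* if, for all $g_1$ and $x$, there is $g_2\in g_1G_x$ with $\phi(g_1x)=g_2\phi(x)$. A *canonicalization* is a map $c:X\to X$ with $c(gx)=c(x)\in Gx$. Both notions amount to making one choice per orbit.

**Proposition 1.** *A function $\phi$ satisfies relaxed equivariance if and only if the orbit of $(x,\phi(x))$ in $X\times Y$ depends only on the orbit of $x$.*

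A *random function* is a jointly measurable function of an input and a seed $\omega$. We usually omit $\omega$, and the same seed is used for all inputs. Two observations limit the stability that a seed can provide.

**Proposition 2.** *Suppose that inputs with trivial stabilizer are dense. Let $\phi$ be a random function that satisfies relaxed equivariance for every seed and is continuous in probability at $x$. Then $G_{\phi(x)}\supseteq G_x$ almost surely.*

Thus Curie's principle returns if we demand both exact relaxed equivariance and ordinary stability. We must either ask for equivariance in distribution, or measure stability on the orbits of pairs $(x,\phi(x))$. We will achieve each of these.

**Proposition 3.** *Let $c$ be a random canonicalization for $G=\{\pm I\}$ on $\mathbb R^2$. For every integer $k\ge2$, there are unit vectors with $|x-x'|\le\pi/k$ and*
$$\mathbb P\big(|c(x)-c(x')|\ge\sqrt2\big)\ge 1/k .$$

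The three propositions are proved in Appendix C.1. The last one excludes a Lipschitz bound for $(\mathbb E|c(x)-c(x')|^p)^{1/p}$ whenever $p>1$. The first moment is therefore the highest one that can be controlled in general.

## 3. Stable Sampling

Choosing a point of an orbit is a special case of sampling from a distribution. Let $\mathcal P_2(\mathbb R^n)$ be the space of distributions with finite second moment, with the Wasserstein distance $W_2$. For $a\sim\mu$ and an independent standard Gaussian vector $\xi$, let
$$I_\mu(\varepsilon)=I(a;\,a+\varepsilon\xi)$$
be the mutual information at resolution $\varepsilon$. It is at most the Shannon entropy $H(\mu)$ when $\mu$ is discrete.

**Theorem 4 (Stable sampling).** *There is a universal constant $C$ with the following property. For every $n$, there is a random function $S:\mathcal P_2(\mathbb R^n)\to\mathbb R^n$ such that $S(\mu)$ has law $\mu$, and*
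$$\mathbb E|S(\mu)-S(\nu)|\le C\varepsilon\sqrt{1+I_\mu(\varepsilon)}$$
*whenever $\varepsilon>0$ and $W_2(\mu,\nu)\le\varepsilon$. In particular, for discrete $\mu$,*
$$\mathbb E|S(\mu)-S(\nu)|\le C\sqrt{1+H(\mu)}\;W_2(\mu,\nu).$$

The proof is given in Appendices B and C.2. The second bound involves neither the dimension nor the spacing of the atoms.

Simultaneous couplings go back to Blackwell and Dubins (1983), and quantitative versions to Kleinberg and Tardos (2002) and Charikar (2002). The closest work is that of Li and Anantharam (2019). They compare with the smaller distance $W_1$, obtain a factor $O(\sqrt n\log s)$ on the grid $\{0,\dots,s\}^n$, and show that no finite factor works on all of $\mathbb R^n$ for $n\geq 2$. For uniform measures on orbits, $W_1$ and $W_2$ coincide. In that setting, Theorem 4 removes the dependence on both the dimension and the number of scales when the group is finite.

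The sampler runs a reverse diffusion, also known as stochastic localization (Eldan, 2013; Montanari, 2023). There are two natural ways to share its randomness. One is to reuse the driving Brownian motion (see Alberts et al., 2025). The other is to draw each stretch of the path from a shared Poisson process, as in Li and Anantharam (2019) and in diffusion-based compression (Theis et al., 2022).

We combine them. One quarter of the drift is applied deterministically, and the rest is realized by Poisson sampling. For this split, an energy inequality (Lemma 10) shows that the sensitivities at different noise levels are square summable. The Cauchy–Schwarz inequality across noise levels then gives the square root.

The square root is necessary even in the plane.

**Proposition 5.** *Let $S$ be any random function on $\mathcal P_2(\mathbb R^2)$ with $S(\mu)\sim\mu$. For an integer $\ell\ge1$, put $\varepsilon=\pi\sqrt\ell\,4^{-\ell}$. There are measures $\mu,\nu$, each uniform on $2^\ell$ points of the unit disc, with*
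$$W_2(\mu,\nu)\le\varepsilon,\qquad \mathbb E|S(\mu)-S(\nu)|\ge\varepsilon\Big(\frac{\sqrt\ell}{2\pi}-1\Big).$$

The proof is in Appendix C.3. Together with Theorem 4 and (2) below, it shows that the optimal modulus of continuity for sampling in the unit ball is of order $\varepsilon\sqrt{\log(1/\varepsilon)}$, in each fixed dimension $n\ge2$.

## 4. Breaking Symmetry with a Shared Seed

Write $d_G(x,x')=\min_g|gx-x'|$. Define the *cost of canonicalization* $\kappa(G,X)$ as the infimum of all $K$ for which some random canonicalization satisfies
$$\mathbb E|c(x)-c(x')|\le K\,d_G(x,x')\qquad\text{for all }x,x'\in X.$$
Here $c$ must be an exact canonicalization for every seed.

**Theorem 6 (Stable canonicalization).**

*(a) For every nontrivial finite group $G$,*
$$0.3\sqrt{\log|G|}\;\le\;\sup_X\kappa(G,X)\;\le\;C\sqrt{\log|G|},$$
*where $X$ ranges over the finite-dimensional orthogonal representations of $G$.*

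*(b) For every compact $G$ and every $X$, there is a random canonicalization such that, whenever $\varepsilon=d_G(x,x')>0$,*
$$\mathbb E|c(x)-c(x')|\le C\varepsilon\sqrt{1+\log \mathcal N(Gx,\varepsilon)} .$$
*Here $\mathcal N(Gx,\varepsilon)$ is the number of balls of radius $\varepsilon$ needed to cover the orbit.*

*(c) For every compact $G$ and every $X$, the cost $\kappa(G,X)$ is finite.*

The proof is in Appendix C.4. If $F$ is any $L$-Lipschitz network and $G$ is finite, then $F\circ c$ is exactly invariant and evaluates $F$ once. Its Lipschitz constant in expectation is $O(L\sqrt{\log|G|})$.

We now turn to general tasks. A conditional distribution $p(\cdot|x)\in\mathcal P_2(Y)$ is *equivariant* if $p(\cdot|gx)$ is the image of $p(\cdot|x)$ under $g$. It is *$L$-Lipschitz* if $W_2(p(\cdot|x),p(\cdot|x'))\le L|x-x'|$. Its samples may have less symmetry than $x$.

**Theorem 7 (Stable symmetry breaking).** *Let $G$ be compact, and let $p$ be equivariant and $L$-Lipschitz with $L>0$. For $x\ne x'$, write $\varepsilon=L|x-x'|$.*

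*(a) There is a random function $f$, with seed $(h,\omega)$ and $h$ Haar distributed on $G$ independently of $\omega$, such that $f(x)\sim p(\cdot|x)$, $f_{gh,\omega}(gx)=gf_{h,\omega}(x)$, and*
$$\mathbb E|f(x)-f(x')|\le C\varepsilon\sqrt{1+I_{p(\cdot|x)}(\varepsilon)} .$$

*(b) There is a random function $\phi$ that satisfies relaxed equivariance for every seed, such that $\phi(x)\sim p(\cdot|x)$ and*
$$\mathbb E\min_{g\in G}\sqrt{L^2|gx-x'|^2+|g\phi(x)-\phi(x')|^2}\;\le\; C\varepsilon\sqrt{1+I_{\nu_x}(\varepsilon)} .$$
*Here $\nu_x$ is the law of $(Lhx,hy)$, for independent Haar $h$ and $y\sim p(\cdot|x)$.*

*If every $p(\cdot|x)$ has entropy at most $H$, the information term in (a) is at most $H$. If also $G$ is finite, the term in (b) is at most $H+\log|G|$.*

The proof is in Appendix C.5. In (b), a single group element must align both the inputs and the outputs. The output is therefore stable up to an approximate symmetry of the input, an ambiguity that Proposition 2 shows cannot be dropped. The output distribution is exact and the input is never perturbed, so neither objection to noise injection applies.

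## 5. Applications

**Physics modelling.** A configuration of $N$ identical particles is defined up to relabelling and rigid motion. Centering removes translations. The remaining symmetries can be handled together, including at collinear or otherwise symmetric configurations.

**Corollary 8.** *For $N\ge2$, we have $\kappa(O(d)\times S_N,\mathbb R^{d\times N})\le C_d\sqrt{N\log N}$, where $C_d$ depends only on $d$.*

The proof is in Appendix C.6.

**Graph representation learning.** Apply Theorem 6(a) to $S_N$ acting on adjacency matrices, and then use Markov's inequality. This gives a random canonical labelling with the following property. If two graphs on $N$ vertices are isomorphic after $k$ edge edits, then with probability at least $0.9$ their canonical adjacency matrices differ in $O(kN\log N)$ entries.

**Combinatorial optimization.** Suppose that a randomized solver has at most $M$ possible outputs per instance, and that its output law is $L$-Lipschitz in $W_2$. Theorem 4 realizes the same law with Lipschitz constant $O(L\sqrt{1+\log M})$ under shared randomness, a setting studied by Kumabe and Yoshida (2023).

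**Equivariant decoding.** A decoder that returns a set as an ordered list generally has discontinuities. This is the responsibility problem of Zhang et al. (2020). By Theorem 6(a), every $L$-Lipschitz map into $\mathbb R^{d\times N}/S_N$ has a random ordered version whose Lipschitz constant in expectation is $O(L\sqrt{N\log N})$, independently of $d$.

## 6. Conclusion

A shared seed makes exact symmetry breaking compatible with stability in expectation. For each finite group, the worst-case cost of canonicalization is of order $\sqrt{\log|G|}$.

Two questions remain. First, the constant in Theorem 6(c) is not explicit, and we do not know whether it is bounded by a polynomial in the dimension. Second, these are existence theorems and give no bound on running time. An efficient version for adjacency matrices would solve graph isomorphism, but efficient versions for other actions may be possible.

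## Appendix A. Background

**Conventions.** We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|a\|_2=(\mathbb E|a|^2)^{1/2}$. The distance $W_2(\mu,\nu)$ is the minimum of $\|v\|_2$ over pairs $(a,v)$ with $a\sim\mu$ and $a+v\sim\nu$. Logarithms are natural, and $C$ denotes a universal constant that may change between lines.

**Group actions.** The orbit and stabilizer of $x$ are $Gx$ and $G_x$. In all constructions we may replace $G$ by its image, a compact matrix group. When we need a default element of an orbit or a coset, we take the lexicographically largest one. This choice is Borel.

**Gaussian channels.** For $a\sim\mu$, let $\operatorname{mmse}_\mu(t)=\mathbb E|a-\mathbb E[a\mid a+t^{-1/2}\xi]|^2$. This function is nonincreasing, and Guo et al. (2005) proved
$$I_\mu(\varepsilon)=\frac12\int_0^{1/\varepsilon^2}\operatorname{mmse}_\mu(t)\,dt. \tag{1}$$
Hence $I_\mu$ is nonincreasing, and $I_\mu(\varepsilon/\lambda)\le \lambda^2I_\mu(\varepsilon)$ for $\lambda\ge1$. The Gaussian capacity bound is
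$$I_\mu(\varepsilon)\le\frac n2\log\Big(1+\frac{\|a\|_2^2}{n\varepsilon^2}\Big)\le\frac{\|a\|_2^2}{2\varepsilon^2}. \tag{2}$$
We will also use
$$I_\nu(\varepsilon)\le2I_\mu(\varepsilon)+W_2(\mu,\nu)^2/\varepsilon^2. \tag{3}$$
To see this, take an optimal pair $(a,v)$. The noisy observation of $a+v$ is the sum of $a+\varepsilon\xi_1/\sqrt2$ and $v+\varepsilon\xi_2/\sqrt2$, with independent noises. By data processing and subadditivity, $I_\nu(\varepsilon)$ is at most the sum of the informations in these two channels. These are bounded using (1) and (2), respectively.

## Appendix B. Construction of the Sampler

Throughout this appendix, $\mu$ has finite support.

### B.1 Poisson sampling

Let $\gamma$ be a probability measure on a Polish space. Let $\Pi$ be a Poisson process of pairs $(w,t)$, with $t>0$ and intensity $\gamma(dw)\,dt$. For a positive probability density $f$ with respect to $\gamma$, let $Z_f$ be the first coordinate of the point that minimizes $t/f(w)$. Then $Z_f$ has density $f$ (Li and El Gamal, 2018). We need a weighted form of the Poisson matching estimate (see Li and Anantharam, 2019).

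**Lemma 9.** *Let $h^2=\int(\sqrt f-\sqrt{f'})^2d\gamma$, so that $h^2\le \mathrm{KL}(f\|f')$. For every $F\ge0$,*
$$\mathbb E[F(Z_f);\,Z_f\ne Z_{f'}]\le3h\,\|F(Z_f)\|_2 .$$

*Proof.* Let $\Delta\le h$ be the total variation distance, so that $\int\max(f,f')\,d\gamma=1+\Delta$. A point $(w,t)$ wins both minimizations when a certain region contains no other point. That region has intensity
$$t\int\max\Big(\frac{f(w')}{f(w)},\frac{f'(w')}{f'(w)}\Big)\gamma(dw')\le\frac{t(1+\Delta)}{\min(f(w),f'(w))}.$$
The Mecke formula and integration over $t$ give
$$\mathbb E[F(Z_f);\,Z_f=Z_{f'}]\ge\frac1{1+\Delta}\int F\min(f,f')\,d\gamma .$$
The expectation in the lemma is therefore at most $\int F\,[(f-f')_++\Delta f]\,d\gamma$. Now use $(f-f')_+\le2\sqrt f\,|\sqrt f-\sqrt{f'}|$ and Cauchy–Schwarz. ∎

### B.2 Splitting the drift

For $\tau\ge0$, put $\sigma_\tau=e^{-\tau/2}$. Let $a\sim\mu$, let $B$ be an independent standard Brownian motion, and set
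$$y_\tau=a+B(\sigma_\tau^2).$$
Let $\mathcal F_\tau$ be the filtration of $y$. The differences $(y_t-y_\tau)_{t\le\tau}$ are independent of $(a,y_\tau)$, so the conditional law of $a$ given $\mathcal F_\tau$ depends only on $y_\tau$. Define
$$\psi_\tau(y)=-\sigma_\tau^2\log\mathbb E\exp\Big(-\frac{|y-a|^2}{2\sigma_\tau^2}\Big),\qquad m_\tau=\mathbb E[a\mid\mathcal F_\tau]=y_\tau-\nabla\psi_\tau(y_\tau).$$
By Brownian time inversion, $t\,y_{\log t}$ is $ta$ plus a Brownian motion. The innovation theorem (Liptser and Shiryaev, 2001, Chapter 7) therefore gives
$$dy_\tau=-\nabla\psi_\tau(y_\tau)\,d\tau+\sigma_\tau\,dW_\tau \tag{4}$$
for an $\mathcal F_\tau$-Brownian motion $W$.

Define a second path $z$ by
$$y_\tau=z_\tau-\frac14\int_0^\tau\nabla\psi_t(y_t)\,dt. \tag{5}$$
The field $\nabla\psi_\tau$ is globally Lipschitz, uniformly on bounded time intervals. Hence (5) is a bijection between continuous paths $y$ and $z$, and it is nonanticipating in both directions. By (4),
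$$dz_\tau=-\tfrac34\nabla\psi_\tau(y_\tau)\,d\tau+\sigma_\tau\,dW_\tau. \tag{6}$$

Cut $z$ into pieces
$$\zeta_0=z_0,\qquad \zeta_k=(z_\tau-z_{k-1})_{k-1\le\tau\le k}\quad(k\ge1).$$
Let $\gamma_0$ be the standard Gaussian measure, and let $\gamma_k$ be the law of $\tau\mapsto\int_{k-1}^\tau\sigma_t\,dW_t$ on $[k-1,k]$. These measures do not depend on $\mu$.

The law of $\zeta_0$ has a positive density with respect to $\gamma_0$. The drift in (6) is a Lipschitz functional of the past of $z$. By Girsanov's theorem, for every past, the conditional law of $\zeta_k$ has a positive density with respect to $\gamma_k$. We choose this density jointly measurable in the piece and the past.

The seed is a sequence of independent Poisson processes $\Pi_k$ with intensities $\gamma_k\otimes dt$. Given $\mu$, the sampler has three steps.

1. Draw $\zeta_0,\zeta_1,\dots$ in order, applying the rule of B.1 to $\Pi_k$ and the conditional density of $\zeta_k$.
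2. Assemble $z$ and solve (5) for $y$.
3. Return $S_0(\mu)=\lim_{\tau\to\infty}y_\tau$.

The resulting path $y$ has the law described above. Thus the limit exists almost surely and has law $\mu$, and $m_\tau=\mathbb E[S_0(\mu)\mid\mathcal F_\tau]$.

### B.3 The energy inequality

Let $(a,v)$ take finitely many values and be independent of $B$. Let $\mu_s$ be the law of $a+sv$, and let $\psi_\tau(y,s)$ be its potential. The symbols $\nabla$ and $\Delta$ refer to $y$ only.

Keep the path $z$ of $\mu_0$ fixed, and let $y^s$ solve (5) with the potential of $\mu_s$. Put
$$u_\tau=\frac{d}{ds}\Big|_{s=0}y^s_\tau,\qquad q_\tau=\frac d{ds}\Big|_{s=0}\nabla\psi_\tau(y^s_\tau,s).$$
Then $u_0=0$ and $\dot u=-q/4$, where a dot denotes the derivative in $\tau$.

On bounded ranges of $\tau$ and $s$, every derivative of $\psi$ has polynomial growth in $y$. Moreover, $\nabla^2\psi$ is bounded and $\partial_s\nabla\psi$ grows at most linearly. By Grönwall's inequality, the difference quotients defining $u$ and $q$ are bounded on $[0,T]$ by a constant times $1+\sup_{\tau\le T}|y_\tau|$. They therefore converge in $L^2$, and the stochastic integrals below have mean zero.

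**Lemma 10 (Energy inequality).** *We have $\|u_\tau\|_2\le6\|v\|_2$ for all $\tau$, and*
$$\int_0^\infty\mathbb E|q_\tau|^2\,d\tau\le100\,\|v\|_2^2 .$$

*Proof.* By homogeneity, assume $\|v\|_2=1$.

*Step 1: the Hessian.* Let $Q_\tau$ be the Hessian of $\psi_\tau$ in the $n+1$ variables $(y,s)$, evaluated at $(y_\tau,0)$. For a direction $\alpha=(w,\lambda)\in\mathbb R^n\times\mathbb R$, direct differentiation gives
$$Q(\alpha,\alpha)=\mathbb E\big[|w-\lambda v|^2\mid\mathcal F_\tau\big]-\operatorname{Var}\big(\langle\xi,w-\lambda v\rangle\mid\mathcal F_\tau\big),\qquad \xi=\frac{y_\tau-a}{\sigma_\tau}. \tag{7}$$
This also holds when $w$ is $\mathcal F_\tau$-measurable. Define $q(\alpha)\in\mathbb R^n$ by $\langle w',q(\alpha)\rangle=Q((w',0),\alpha)$ for all $w'$. Then $q_\tau=q((u_\tau,1))$.

The heat equation for the density of $a+sv+\sigma\xi$ is equivalent to
$$\partial_\tau\psi+\tfrac12\sigma^2\Delta\psi=\tfrac12|\nabla\psi|^2-\psi+\tfrac12n\sigma^2 .$$
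Differentiating in two fixed directions $\alpha,\beta$ gives
$$\big(\partial_\tau-\nabla\psi\cdot\nabla+\tfrac12\sigma^2\Delta\big)\psi_{\alpha\beta}=\langle\nabla\psi_\alpha,\nabla\psi_\beta\rangle-\psi_{\alpha\beta}.$$
The operator on the left is the space-time generator of (4). For adapted, continuously differentiable directions $\alpha=(w,1)$ and $\beta=(w',1)$ with the moment bounds above, Itô's formula therefore yields
$$\frac d{d\tau}\mathbb E\,Q(\alpha,\beta)=\mathbb E\big[\langle q(\alpha),q(\beta)\rangle-Q(\alpha,\beta)+\langle\dot w,q(\beta)\rangle+\langle\dot w',q(\alpha)\rangle\big]. \tag{8}$$

*Step 2: a smoothed estimate of $v$.* Write $\bar v_\tau=\mathbb E[v\mid\mathcal F_\tau]=V_\tau(y_\tau)$, and let $D$ denote the Jacobian in $y$. This bounded martingale satisfies $d\bar v=\sigma\,DV\,dW$. Setting $\Gamma(\tau)=\sigma_\tau^2\,\mathbb E|DV_\tau(y_\tau)|^2$, we obtain
$$\mathbb E|\bar v_0|^2+\int_0^\infty\Gamma\le1. \tag{9}$$
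Define
$$b_\tau=\int_0^\tau e^{-(\tau-t)}\bar v_t\,dt,\qquad \delta=\bar v-b=\dot b .$$
The vector $b_\tau$ is a convex combination of $0$ and conditional expectations of $v$, so $\|b_\tau-v\|_2\le1$. Itô's formula gives $\frac d{d\tau}\mathbb E|\delta|^2=\Gamma-2\mathbb E|\delta|^2$. Since $\delta_0=\bar v_0$, inequality (9) implies
$$\int_0^\infty\mathbb E|\delta|^2\le\tfrac12. \tag{10}$$
From now on, let $\alpha=(u,1)$ and $\beta=(b,1)$, and put
$$A_{uu}=\mathbb E\,Q(\alpha,\alpha),\qquad A_{ub}=\mathbb E\,Q(\alpha,\beta),\qquad A_{bb}=\mathbb E\,Q(\beta,\beta).$$

*Step 3: a bound on $A_{bb}$.* We claim that
$$\int_0^T A_{bb}\le3\qquad\text{for all }T. \tag{11}$$
Fix $\tau$. The family $\eta=(y_t-y_\tau)_{t\le\tau}$ is independent of $(a,v,\xi)$, and $\mathcal F_\tau$ is generated by $(y_\tau,\eta)$. With $\eta$ frozen, regard $\bar v_\tau,b_\tau,\delta_\tau$ as smooth functions of $y=y_\tau$. In particular,
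$$Db_\tau=\int_0^\tau e^{-(\tau-t)}DV_t(y_t)\,dt.$$
Jensen's inequality gives
$$\sigma_\tau^2\,\mathbb E|Db_\tau|^2\le\int_0^\tau e^{-2(\tau-t)}\Gamma(t)\,dt. \tag{12}$$

Let $w$ be a bounded smooth vector field in $y$ with bounded Jacobian, possibly depending on $(a,v,\eta)$. Set $\Lambda(w)=\langle\xi,w\rangle-\sigma\operatorname{div}w$. Gaussian integration by parts in $\xi$ gives
$$\mathbb E\,\Lambda(w)^2=\mathbb E|w|^2+\sigma^2\,\mathbb E\operatorname{tr}\big((Dw)^2\big),\qquad \mathbb E[\Lambda(w)F]=\sigma\,\mathbb E\langle w,\nabla F\rangle \tag{13}$$
for bounded test functions $F(y,\eta)$ with bounded gradient in $y$.

Since $\mathbb E[v-\bar v\mid\mathcal F_\tau]=0$, the second identity shows that $\mathbb E[\Lambda(v-\bar v)\mid\mathcal F_\tau]=0$. Therefore
$$\mathbb E[\Lambda(v-b)\mid\mathcal F_\tau]=\mathbb E[\Lambda(\delta)\mid\mathcal F_\tau].$$
Also, $\Lambda(v-b)-\langle\xi,v-b\rangle=\sigma\operatorname{div}b$ is $\mathcal F_\tau$-measurable, so the two terms have the same conditional variance. Using (7), and then the first identity of (13) twice, we find
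$$\begin{aligned}
A_{bb}&=\mathbb E|v-b|^2-\mathbb E\,\Lambda(v-b)^2+\mathbb E\big(\mathbb E[\Lambda(\delta)\mid\mathcal F_\tau]\big)^2\\
&\le-\sigma^2\,\mathbb E\operatorname{tr}\big((Db)^2\big)+\mathbb E|\delta|^2+\sigma^2\,\mathbb E\operatorname{tr}\big((D\bar v-Db)^2\big)\\
&=\mathbb E|\delta|^2+\sigma^2\,\mathbb E\operatorname{tr}\big((D\bar v)^2-2\,D\bar v\,Db\big)\\
&\le\mathbb E|\delta|^2+2\Gamma+\sigma^2\,\mathbb E|Db|^2 .
\end{aligned}$$
By (9), (10) and (12), the last three terms have integrals at most $\frac12$, $2$ and $\frac12$. This proves (11).

*Step 4: a Lyapunov function.* Write $q=q(\alpha)$, $r=q(\beta)$ and $U=\mathbb E|u-v|^2$. Since $\dot u=-q/4$ and $\dot b=\delta$, identity (8) gives
$$\begin{aligned}
\dot A_{uu}&=\tfrac12\mathbb E|q|^2-A_{uu},\\
\dot A_{ub}&=\tfrac34\mathbb E\langle q,r\rangle+\mathbb E\langle\delta,q\rangle-A_{ub},\\
\dot A_{bb}&=\mathbb E|r|^2+2\,\mathbb E\langle\delta,r\rangle-A_{bb}.
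\end{aligned}$$
The process $q$ is adapted and $\langle u-b,q\rangle=Q(\alpha-\beta,\alpha)$. Hence
$$-2\dot U=\mathbb E\langle u-\bar v,q\rangle=A_{uu}-A_{ub}-\mathbb E\langle\delta,q\rangle .$$
Set $\Phi=A_{uu}-A_{ub}+A_{bb}-2U$. The terms $A_{uu}$ and $A_{ub}$ cancel in its derivative:
$$\dot\Phi=\mathbb E\big[\tfrac12|q|^2-\tfrac34\langle q,r\rangle+|r|^2-2\langle\delta,q-r\rangle\big]-A_{bb}.$$
The first three terms in the bracket sum to at least $\frac14(|q|^2+|r|^2)$. Also, $2\langle\delta,q-r\rangle\le\frac18|q|^2+\frac14|r|^2+12|\delta|^2$. Thus
$$\dot\Phi\ge\tfrac18\mathbb E|q|^2-12\,\mathbb E|\delta|^2-A_{bb}. \tag{14}$$

At time $0$, we have $\alpha=\beta=(0,1)$ and $U=1$. Since $\mathbb E\langle\xi,v\rangle^2=1$, formula (7) gives $A_{bb}(0)\ge0$. Hence $\Phi(0)\ge-2$.

At any time, dropping the variance terms in (7) gives
$$\begin{aligned}
\Phi&=\mathbb E\big[Q(\alpha-\tfrac12\beta,\alpha-\tfrac12\beta)+\tfrac34Q(\beta,\beta)\big]-2U\\
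&\le\mathbb E\big[|(u-v)-\tfrac12(b-v)|^2+\tfrac34|b-v|^2\big]-2U\\
&\le\tfrac32\mathbb E|b-v|^2-\tfrac12U\;\le\;\tfrac32-\tfrac12U .
\end{aligned}$$
Integrate (14), and use (10) and (11):
$$\frac18\int_0^T\mathbb E|q|^2+\frac12U(T)\le\frac32+2+6+3=\frac{25}2 .$$
The integral is therefore at most $100$, and $\|u_T\|_2\le 1+\sqrt{U(T)}\le6$. ∎

### B.4 Summing over noise levels

Fix an integer $T\ge0$. Define the truncated output
$$M(\mu)=\int_T^{T+1}m_\tau\,d\tau,$$
computed from the path that the sampler draws for $\mu$. Put $m_{-1}=0$ and $R_j=\mathbb E|S_0(\mu)-m_j|^2$. For $j\ge0$, we have $R_j=\operatorname{mmse}_\mu(e^j)$. The martingale property gives
$$\|S_0(\mu)-M(\mu)\|_2^2\le R_T,\qquad\|M(\mu)-m_j\|_2^2\le R_j\quad(-1\le j\le T). \tag{15}$$
By monotonicity, $(e^j-e^{j-1})R_j\le\int_{e^{j-1}}^{e^j}\operatorname{mmse}_\mu$. Hence (1) gives
$$\sum_{j=0}^Te^jR_j\le4I_\mu(\sigma_T). \tag{16}$$

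**Lemma 11.** *In the setting of B.3, suppose that $\|a\|_2\le1$. Then*
$$\limsup_{s\to0}\frac{\mathbb E|M(\mu_s)-M(\mu_0)|}{|s|}\le C\|v\|_2\sqrt{1+I_{\mu_0}(\sigma_T)} .$$

*Proof.* Run the sampler for $\mu_0$ and $\mu_s$ with the same seed. Unmarked symbols refer to the first run, and primed symbols to the second. A tilde marks a quantity computed with the potential of $\mu_s$ from the path $z$ of the *first* run. Thus $\tilde m_\tau=y^s_\tau-\nabla\psi_\tau(y^s_\tau,s)$, whose derivative at $s=0$ is $u_\tau-q_\tau$. Lemma 10 gives
$$\limsup_{s\to0}|s|^{-1}\,\mathbb E|M-\tilde M|\le16\|v\|_2. \tag{17}$$

Consider the conditional laws of the $k$-th piece under $\mu_0$ and under $\mu_s$, both evaluated at the past of the first run. Let $K_k$ be the expected Kullback–Leibler divergence of the first law from the second. Joint convexity gives $K_0\le s^2\|v\|_2^2/2$. For $k\ge1$, Girsanov's theorem and (6) give
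$$K_k=\frac9{32}\int_{k-1}^ke^\tau\,\mathbb E\big|\nabla\psi_\tau(y^s_\tau,s)-\nabla\psi_\tau(y_\tau,0)\big|^2d\tau .$$
Consequently,
$$\limsup_{s\to0}\frac{K_k}{s^2}\le e^kE_k,\qquad E_k=\int_{k-1}^k\mathbb E|q_\tau|^2d\tau. \tag{18}$$

For $0\le k\le T+1$, let $\mathcal D_k$ be the event that the two runs first differ at the $k$-th piece. Outside these events, $M'=\tilde M$. On $\mathcal D_k$, we have $m'_{k-1}=\tilde m_{k-1}$, and so
$$|M-M'|\le|M-m_{k-1}|+|m_{k-1}-\tilde m_{k-1}|+|m'_{k-1}-M'| .$$

Condition on $\Pi_0,\dots,\Pi_{k-1}$, and suppose that the earlier pieces agree. After integrating out $\Pi_{k+1},\Pi_{k+2},\dots$, the first term is a function of $\zeta_k$ and the third is a function of $\zeta'_k$. Lemma 9 applies to both, because the Hellinger distance is symmetric. Taking expectations and using Jensen, Cauchy–Schwarz and (15), we obtain
$$\mathbb E\big[|M-m_{k-1}|+|m'_{k-1}-M'|;\,\mathcal D_k\big]\le3\sqrt{K_k}\,\Big(\sqrt{R_{k-1}}+\sqrt{R'_{k-1}}\Big).$$

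Lemma 9 with $F=1$ gives $\mathbb P(\mathcal D_k)=O(|s|)$. The middle term has $L^2$ norm $O(|s|)$, so its expectation on $\mathcal D_k$ is $O(|s|^{3/2})$. Finally, $R'_j\to R_j$ by dominated convergence, and $R_{-1}\le1$.

Combining these bounds with (17) and (18), the upper limit in the lemma is at most
$$C\|v\|_2+6\sum_{k=1}^{T+1}\sqrt{e^kE_kR_{k-1}}\;\le\; C\|v\|_2+6\Big(\sum_{k\geq1}E_k\Big)^{1/2}\Big(e\sum_{j=0}^Te^jR_j\Big)^{1/2}.$$
Lemma 10 bounds the first sum, and (16) bounds the second. ∎

## Appendix C. Proofs

### C.1 Propositions 1, 2 and 3

*Proposition 1.* The pairs $(x,\phi(x))$ and $(g_1x,\phi(g_1x))$ lie in the same orbit exactly when some $g_2$ satisfies $g_2x=g_1x$ and $g_2\phi(x)=\phi(g_1x)$. The first equation says that $g_2\in g_1G_x$. ∎

*Proposition 2.* Take $x_j\to x$ with trivial stabilizers, and let $g\in G_x$. Relaxed equivariance gives $\phi(gx_j)=g\phi(x_j)$. Both $x_j$ and $gx_j$ tend to $x$, so $\phi(x)=g\phi(x)$ almost surely. Apply this to a countable dense subset of $G_x$. ∎

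*Proposition 3.* Let $x_j=e^{i\pi j/k}$ for $0\le j\le k$, and write $c(x_j)=s_jx_j$ with $s_j=\pm1$. Invariance gives $s_k=-s_0$, so for every seed some consecutive signs differ. For some fixed $j$, this happens with probability at least $1/k$. On that event, the outputs are at distance $|x_j+x_{j+1}|\ge\sqrt2$. ∎

### C.2 Theorem 4

*Normalized measures.* Suppose that $\mu,\nu$ have finite support and second moments at most $1$. We may assume $\varepsilon\le2$, since $\mathbb E|S_0(\mu)-S_0(\nu)|\le2$. Let $T\ge0$ be the least integer with $\sigma_T\le\varepsilon$. Then $\sigma_T\ge\varepsilon/2$.

Take an optimal pair $(a,v)$, and let $\mu_t$ be the law of $a+tv$ for $0\le t\le1$. Each $\mu_t$ has second moment at most $1$. By (1) and (3),
$$I_{\mu_t}(\sigma_T)\le4I_{\mu_t}(\varepsilon)\le8I_\mu(\varepsilon)+4 .$$
Apply Lemma 11 to the pair $(a+tv,v)$. At every $t$, the curve $t\mapsto M(\mu_t)$ in $L^1$ has pointwise Lipschitz constant at most $C\varepsilon\sqrt{1+I_\mu(\varepsilon)}$. The distance between its endpoints obeys the same bound. At both endpoints, (15) and (16) give
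$$\mathbb E|S_0(\mu_t)-M(\mu_t)|\le2\sigma_T\sqrt{I_{\mu_t}(\sigma_T)} .$$
The triangle inequality proves the desired estimate for $S_0$.

*Rescaling.* For finitely supported $\mu$ and $a\sim\mu$, let $\rho=\|a\|_2$. Let $\hat\mu$ be the law of $a/\rho$, and define $S(\mu)=\rho S_0(\hat\mu)$. If $\rho=0$, put $S(\mu)=0$; the estimate is immediate when either measure is of this kind.

Otherwise, $W_2(\mu,\nu)\le\varepsilon$ implies $|\rho-\rho'|\le\varepsilon$ and $W_2(\hat\mu,\hat\nu)\le2\varepsilon/\rho$, where $\rho'$ belongs to $\nu$. Moreover, $I_{\hat\mu}(2\varepsilon/\rho)=I_\mu(2\varepsilon)\le I_\mu(\varepsilon)$. Hence
$$\mathbb E|S(\mu)-S(\nu)|\le|\rho-\rho'|+\rho\,\mathbb E|S_0(\hat\mu)-S_0(\hat\nu)|\le C\varepsilon\sqrt{1+I_\mu(\varepsilon)} .$$

*General measures.* By (2), the map $S$ into $L^1$ is uniformly continuous on $W_2$-bounded sets. It therefore extends continuously to $\mathcal P_2(\mathbb R^n)$, and the extension satisfies $S(\mu)\sim\mu$.

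Let $\mu_j\to\mu$ and $\nu_j\to\nu$ be finitely supported approximations. For large $j$, we have $W_2(\mu_j,\nu_j)\le2\varepsilon$, and (3) gives $I_{\mu_j}(2\varepsilon)\le2I_\mu(\varepsilon)+1$. The estimate passes to the limit with a larger universal constant.

Finally, a process on a separable metric space that is continuous in probability has a jointly measurable modification (Cohn, 1972). We take such a modification. ∎

### C.3 Proposition 5

For $\theta\in(\mathbb R/2\pi\mathbb Z)^\ell$, let $\mu_\theta$ be the law of $\sum_{k=1}^\ell s_k4^{-k}e^{i\theta_k}$ with independent uniform signs. If two sign vectors first differ at index $j$, then
$$\Big|\sum_k(s_k-s'_k)4^{-k}e^{i\theta_k}\Big|\ge\frac43\,4^{-j}\ge\sum_k4^{-k}\,\mathbf 1_{s_k\ne s'_k}. \tag{19}$$
Thus $S(\mu_\theta)$ almost surely determines signs $s_k(\theta)$, which are uniform for each $\theta$. Adding $\pi$ to $\theta_k$ leaves $\mu_\theta$ unchanged and reverses $s_k(\theta)$.

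Take $\theta$ uniform. Independently, take independent $w_k$ uniform on $[-\pi4^k,\pi4^k]$, and put $h=4^{-\ell}$. The $k$-th coordinate of $\theta+4^{-k}w$ is uniform, given $\theta$ and the other coordinates. Hence
$$\mathbb P\big(s_k(\theta+4^{-k}w)\ne s_k(\theta)\big)=\tfrac12.$$
Divide this displacement into $4^{\ell-k}$ identically distributed steps. The union bound gives
$$\mathbb P\big(s_k(\theta+hw)\ne s_k(\theta)\big)\ge\tfrac12\,4^{k-\ell}.$$

Moving from $\theta$ to $\theta+hw$ with the signs held fixed has root mean square cost at most $\pi h\sqrt\ell=\varepsilon$. This shows that $W_2(\mu_\theta,\mu_{\theta+hw})\le\varepsilon$. Together with (19), it also gives
$$\mathbb E|S(\mu_\theta)-S(\mu_{\theta+hw})|\ge\frac{\ell h}2-\varepsilon=\varepsilon\Big(\frac{\sqrt\ell}{2\pi}-1\Big).$$
Some fixed pair $(\theta,w)$ satisfies the same bound. ∎

### C.4 Theorem 6

*Part (b) and the upper bound in (a).* Let $\mu_x$ be the law of $hx$ for Haar $h$. It depends only on $Gx$, and $W_2(\mu_x,\mu_{x'})\le d_G(x,x')$. Put $c(x)=S(\mu_x)$ if this point lies in $Gx$, and use the default point of $Gx$ otherwise. This is a canonicalization for every seed. For each $x$, it equals $S(\mu_x)$ almost surely.

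Rounding to the centres of an $\varepsilon$-cover moves $\mu_x$ by at most $\varepsilon$ in $W_2$. So (3) gives $I_{\mu_x}(\varepsilon)\le2\log\mathcal N(Gx,\varepsilon)+1$, and Theorem 4 proves (b). For finite $G$, use $\mathcal N(Gx,\varepsilon)\le|G|$.

*The lower bound in (a).* We use noise sensitivity on a quotient, in the spirit of Khot and Naor (2006). Let $X$ be the sum of $k$ copies of the regular representation, so that $n=k|G|$. Let $x,x'$ be standard Gaussian vectors with correlation $\rho=1-1/(2\log|G|)$, independent of the seed. Then
$$\mathbb E|x-x'|\le\sqrt{2(1-\rho)n}=\sqrt{n/\log|G|}.$$

Fix any random canonicalization and a value of its seed. Up to a null set, the cells $A_g=\{x:c(x)=gx\}$ partition $X$. The group permutes them transitively, so each has Gaussian measure $1/|G|$. Gaussian hypercontractivity (Nelson, 1973) gives $\mathbb P(x,x'\in A)\le\mathbb P(x\in A)^{2/(1+\rho)}$ for every Borel set $A$. Therefore $x$ and $x'$ lie in the same cell with probability at most
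$$|G|^{-(1-\rho)/(1+\rho)}\le e^{-1/4}.$$

When the cells differ, $|c(x)-c(x')|\ge\min_{g\ne e}|gx-x'|$. Every $g\ne e$ has trace zero in the regular representation. By the law of large numbers, this minimum divided by $\sqrt{2n}$ tends to $1$ in probability as $k\to\infty$. Averaging over the seed, we obtain
$$\kappa(G,X)\ge\big(\sqrt2\,(1-e^{-1/4})-o(1)\big)\sqrt{\log|G|},$$
where the error does not depend on $c$. Finally, $\sqrt2(1-e^{-1/4})>0.31$.

*Part (c).* We use induction on slices, as Blum-Smith et al. (2025) do for embeddings of orbit spaces. The induction is on $n$, for all compact groups at once, and the case $n=0$ is trivial. By invariance, it suffices to prove a Lipschitz bound with respect to $|x-x'|$.

Fix a unit vector $p$, and let $N_p$ be the normal space to $Gp$ at $p$. We have $N_p=\mathbb Rp\oplus N'_p$, where $G_p$ fixes the first summand and $\dim N'_p<n$. By induction, there is a random $G_p$-canonicalization $c'$ of $N_p$ that is Lipschitz in expectation.

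By the tubular neighbourhood theorem, there is $r_p>0$ such that the nearest-point projection onto $Gp$ is well defined, smooth and equivariant on $\{x:d_G(x,p)<2r_p\}$. If $x$ projects to $gp$, then $g^{-1}x\in N_p$, and its $G_p$-orbit depends only on $Gx$. Hence $c_p(x)=c'(g^{-1}x)$ is a canonicalization of the tube.

The map $G\to Gp$ has smooth local sections, so $x\mapsto G_p\,g^{-1}x$ is locally Lipschitz into $N_p/G_p$. It is therefore Lipschitz on the compact tube of radius $r_p$. On that tube, $c_p$ is Lipschitz in expectation.

Cover the unit sphere by finitely many open tubes of radii $r_{p_i}$. Normalizing the functions $(r_{p_i}-d_G(x,p_i))_+$ gives an invariant Lipschitz partition of unity on the sphere. Choose an index $i(x)$ with these probabilities, using their cumulative sums and one independent uniform variable. Then $\mathbb P(i(x)\ne i(x'))$ is bounded by a constant times $|x-x'|$.

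The outputs are unit vectors, so $c(x)=c_{p_{i(x)}}(x)$ is Lipschitz in expectation on the sphere. The extension $c(tx)=t\,c(x)$ for $t\ge0$ is Lipschitz in expectation on $X$. ∎

### C.5 Theorem 7

*Part (a).* Set $f_{h,\omega}(x)=h\,S_\omega\big(p(\cdot|h^{-1}x)\big)$. Its law and its equivariance follow from the definitions. For each fixed $h$, Theorem 4 gives the bound, because $I_\mu$ is unchanged by orthogonal transformations of $\mu$.

*Part (b).* Equivariance gives $\nu_{gx}=\nu_x$. Using the same Haar element and an optimal coupling of the outputs gives $W_2(\nu_x,\nu_{x'})\le\sqrt2\,\varepsilon$.

Write $S(\nu_x)=(Lx^*,y^*)$. On the null event $x^*\notin Gx$, replace $x^*$ by the default point of $Gx$. For every seed, $(x^*,y^*)$ now depends only on $Gx$.

With an independent uniform seed, draw $k$ from the uniform distribution on the coset $\{k:kx^*=x\}$. This is the inversion kernel used by Lawrence et al. (2025). It is a Borel kernel in $(x,x^*)$, being the weak limit of normalized Haar measure on $\{k:|kx^*-x|<1/j\}$. The draw can therefore be made jointly measurable. On the null event that it misses the coset, use the default element of the coset. Define
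$$\phi(x)=ky^*.$$

Since $(x,\phi(x))=k(x^*,y^*)$, Proposition 1 gives relaxed equivariance for every seed.

To find the law, represent $(x^*,y^*)$ as $(hx,hy)$. Given $(h,y)$, the element $kh$ is Haar distributed on $G_x$. The measure $p(\cdot|x)$ is $G_x$-invariant, so $\phi(x)=khy$ has law $p(\cdot|x)$.

Finally, the minimum in the theorem is almost surely the distance between the orbits of $S(\nu_x)$ and $S(\nu_{x'})$. It is at most $|S(\nu_x)-S(\nu_{x'})|$, and Theorem 4 gives the bound. For finite $G$, we have $H(\nu_x)\le\log|G|+H$. ∎

### C.6 Corollary 8

*Orthogonal transformations.* We first show that $\kappa(O(d),\mathbb R^{d\times N})$ is bounded independently of $N$. The reduction to a fixed number of columns resembles the polarization of Anderson (2026).

Put $k=2d+2$. By Theorem 6(c), there is a random canonicalization $c_0$ for $O(d)$ on $\mathbb R^{d\times k}$ with some constant $K_d$. Let $Z$ be an independent standard Gaussian $N\times k$ matrix. For $x\in\mathbb R^{d\times N}$ with $\operatorname{rank}(xZ)=\operatorname{rank}x$, define
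$$c(x)=c_0(xZ)\,(xZ)^+x,$$
where $+$ denotes the pseudoinverse. This equals $gx$ for any $g\in O(d)$ with $gxZ=c_0(xZ)$, and it is invariant. The rank condition depends only on the orbit of $x$ and holds almost surely. When it fails, use the default point.

Fix $x,x'$. Their rows span a space of dimension $l\le2d$. In an orthonormal basis of that space, multiplication by $Z$ is a standard Gaussian $l\times k$ matrix. Call its extreme singular values $s_{\min}$ and $s_{\max}$. The rows of $c(x)-c(x')$ lie in the same space, and $c(x)Z=c_0(xZ)$. Therefore
$$\mathbb E|c(x)-c(x')|\le K_d\,\mathbb E[s_{\max}/s_{\min}]\,|x-x'| .$$
We have $\mathbb E s_{\max}^2\le lk$. The mean of the inverse Wishart distribution gives $\mathbb E s_{\min}^{-2}\le l/(k-l-1)\le2d$. By Cauchy–Schwarz, the constant depends only on $d$.

*Adding permutations.* The map $\Psi(x)=(x^\top x)^{1/2}$ satisfies (Derksen, 2024)
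$$d_{O(d)}(x,x')\le|\Psi(x)-\Psi(x')|\le\sqrt2\,d_{O(d)}(x,x').$$
It turns a permutation of the columns into conjugation by the same permutation. Let $c_1$ be an independent canonicalization from Theorem 6(a) for this action of $S_N$ on symmetric matrices.

Then $c_1(\Psi(x))=\Psi(x^*)$ for some column permutation $x^*$ of $x$. The $O(d)$-orbit of $x^*$ depends only on the $(O(d)\times S_N)$-orbit of $x$. Hence $x\mapsto c(x^*)$ is a canonicalization for the product group. Conditioning on $c_1$ gives
$$\mathbb E|c(x^*)-c(x'^*)|\le C_d\,\mathbb E|c_1(\Psi(x))-c_1(\Psi(x'))|\le C'_d\sqrt{N\log N}\,|x-x'| .$$
By invariance, $|x-x'|$ can be replaced by the distance between the orbits. ∎
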